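# Deterministic equivalents of random carbon taxes in an undiscounted filter model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a random carbon tax can be replaced by one deterministic tax path that induces the same expected total investment from every producer, whatever her initial stock of abatement technology. We work in the filter model of Colaneri, Frey and Köck, with fixed output and quadratic emissions, and without discounting, depreciation, capital noise or residual value. Under tax risk the answer is yes. Every bounded tax process has a unique equivalent path on the same horizon, which may contain one-off levies. We give a formula for this path and determine all cross-sections of expected investment that can occur. Under tax uncertainty the answer is no. If initial emissions may be arbitrarily high then, apart from one degenerate case, no tax process on the same horizon reproduces the outcome of the differential game. Exact equivalence can fail for other technologies and for positive interest rates. For small interest, depreciation and noise it holds up to a first-order error.

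## 1. Introduction

To measure the effect of a random carbon tax one needs a deterministic tax to compare it with. Colaneri, Frey and Köck [7] study an electricity producer whose investment in abatement is divisible, irreversible and subject to transaction costs. They compare a Markovian tax (*tax risk*) with a constant or linear benchmark of the same expected average, and find numerically that risk typically lowers investment. When the producer instead guards against a worst-case tax (*tax uncertainty*), more uncertainty raises investment in their experiments. They close by suggesting a further study of the difference between the two paradigms.

In this paper we ask whether some benchmark has exactly the same effect as the random tax. For a single producer this only means matching one number. A tax, however, applies to a whole industry. We therefore look for *one* path that matches expected total investment for *all* initial stocks.

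We answer the question for the quadratic filter technology of [7] with fixed output, and with no discounting, depreciation, capital noise or residual value. Let $y(z)$ be the expected final distance from full abatement of a producer whose initial distance is $z$, and let $D(z)$ be the expected time she spends investing. Our main tool is the functional

$$\Theta_y(z)=\int_{(0,z)}\frac{y(u)^2}{u}\,d\Big(\frac1{y'(u)}\Big).$$

In suitable units it involves neither the tax nor the beliefs of the producers. We prove that

$$\Theta_y\le D\ \text{ under risk},\qquad \Theta_y=D\ \text{ under certainty},\qquad \Theta_y\ge D\ \text{ under uncertainty}.$$

The first two relations show that bounded random taxes and deterministic taxes, with one-off levies allowed, generate the same functions $y$ (Theorem 3.3). For the tax reversal scenario of [7], the equivalent path even has the same average rate and leaves every producer's value unchanged. The third relation shows that, outside a degenerate case and over the full range $z>0$, the game generates a function that no tax risk on the same horizon can produce (Theorem 4.1).

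Section 2 sets up the model. Sections 3 and 4 treat risk and uncertainty. Section 5 examines the assumptions, and Section 6 concludes. Technical proofs are in the appendices.

### 1.1. Literature review

The sign of the effect of risk on investment is studied by Hartman [11], Caballero [4], Abel and Eberly [1] and Bond, Söderbom and Wu [3]. Hassett and Metcalf [12] consider random tax policy. Choi, Schlom and Zhu [6] determine how much policy certainty a principal should give to an agent who invests once. The certainty equivalence of Simon [13] and Theil [14] replaces additive shocks by their means in unconstrained linear-quadratic problems. It does not apply here, since the tax multiplies the quadratic cost and the control is constrained.

Aversion to uncertainty is often hard to detect. Hansen, Sargent and Tallarini [10] prove an observational equivalence for robust consumers, and Ferrari, Li and Riedel [9] describe Knightian irreversible investment through a worst-case prior. In our setting, too, each single producer can be rationalized by a tax forecast. The obstruction lies in the cross-section.

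Our backward induction follows the pattern used by Carroll and Kimball [5] for the consumption function. Equation (3.8) is a string equation in the sense of Stieltjes and Krein, see [2, 8], although we use no result from that theory. We know of no earlier version of the functional $\Theta$ or of the two theorems.

## 2. The investment problem of a cross-section of producers

### 2.1. Setup

In [7] the stock of abatement technology follows $dX_t=(\gamma_t-\delta X_t)\,dt+\sigma\,dW_t$ on $[0,T]$. Investing at rate $\gamma_t\ge0$ costs $\gamma_t+\kappa\gamma_t^2$, and the interest rate is $r$. The following holds until Section 5.

**Assumption 2.1.** (i) Output is fixed, the emission rate is $\frac b2((\bar x-x)^+)^2$ with $b>0$, and there is no residual value. (ii) $r=\delta=\sigma=0$.

Part (i) is the filter technology of [7, Section 6.1]. Part (ii) is the simplification made in [7, Appendix B.3].

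We call $z=2\kappa(\bar x-x)$ the *gap* and admit all initial gaps $z>0$. We multiply investment rates and costs by $2\kappa$, and tax rates by $b/(2\kappa)$.

A *tax policy* is a bounded, adapted, nondecreasing, right-continuous process $A$ on $[0,T]$ with $A_0=0$. The filtration is arbitrary, subject to the usual conditions. A tax rate $\tau$ corresponds to $dA_t=\tau_t\,dt$. A jump of $A$ is a one-off *levy* on the current emission rate. We put

$$M_t=\mathbb E[A_T-A_t\mid\mathcal F_t],$$

take the right-continuous version, and let $L$ be the smallest constant with $M\le L$ almost surely.

Since output is fixed, the producer minimizes

$$J(z,\gamma)=\mathbb E\Big[\int_0^T\big(\gamma_t+\tfrac12\gamma_t^2\big)dt+\tfrac12\int_{(0,T]}(Z_t^+)^2\,dA_t\Big],\qquad Z_t=z-\int_0^t\gamma_s\,ds,$$

over progressively measurable $\gamma\ge0$ in $L^2(dt\otimes\mathbf P)$. The functional $J-\frac12\|\gamma\|^2$ is continuous and convex. Hence there is a unique minimizer $\gamma^z$, and the minimal cost $K(z)$ satisfies

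$$J(z,\gamma)\ge K(z)+\tfrac12\|\gamma-\gamma^z\|^2. \tag{2.1}$$

The minimizer is characterized by the first-order condition

$$\gamma_t=(P_t-1)^+,\qquad P_t=\mathbb E\Big[\int_{(t,T]}Z_s^+\,dA_s\,\Big|\,\mathcal F_t\Big]. \tag{2.2}$$

Write $Z^z$ for the optimal gap. The *profile* of the policy and the *construction time* are

$$y(z)=\mathbb E[Z^z_T],\qquad D(z)=\mathbb E\int_0^T\mathbf 1_{\{\gamma^z_t>0\}}\,dt .$$

Expected total investment is $z-y(z)$. We set $y(0)=0$.

**Lemma 2.2.**

1. We have $ze^{-LT}\le Z^z_t\le z$ and $\gamma^z\le Lz$. The map $z\mapsto\gamma^z$ is continuous in $L^2$.
2. $y(z)=z$ if and only if $Lz\le1$. In that case $K(z)=\frac12\mathbb E[A_T]z^2$.
3. $K$ is continuously differentiable, and

$$zK'(z)-2K(z)=y(z)-z. \tag{2.3}$$

*Proof.* By (2.2), $\gamma_t\le M_tZ_t^+\le LZ_t^+$, which gives the bounds. Continuity follows from (2.1), since $|J(z,\gamma)-J(z',\gamma)|\le L(z\vee z')|z-z'|$ for all $\gamma$. The strategy $\gamma=0$ satisfies (2.2) exactly when $zM\le1$, which proves the second claim.

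For the third, divide $\gamma$ by $z$. This gives $K(z)=z^2k(1/z)$, where $k(\lambda)$ is the minimal cost for initial gap $1$ and investment cost $\lambda\gamma+\gamma^2/2$. As a minimum of affine functions, $k$ is concave, with supergradient $(z-y(z))/z$ at $1/z$. This supergradient is continuous, so it is the derivative, and (2.3) follows. ∎

### 2.2. The implied construction time

Let $\mathcal Y$ be the set of concave, strictly increasing functions on $[0,\infty)$ that equal the identity near $0$. For $y\in\mathcal Y$ we write $y'$ for the left derivative and define $\Theta_y$ as in the introduction. It is nondecreasing and left-continuous. With $\chi(u)=y(u)/(uy'(u))-1$, integration by parts gives

$$\Theta_y(z)=\frac{y(z)^2}{zy'(z)}+\int_0^z\Big(\frac{y^2}{u^2y'}-\frac{2y}{u}\Big)du=y(z)\chi(z)+\int_0^z\chi^2y'\,du. \tag{2.4}$$

If $y$ is only increasing, bi-Lipschitz and equal to the identity near $0$, we define $\Theta_y$ almost everywhere by (2.4).

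**Lemma 2.3.** Fix $z,L>0$. The map $y\mapsto\Theta_y(z)+\frac2L\log y(z)$ is convex on the set of $y\in\mathcal Y$ that equal the identity on $[0,1/L]$.

*Proof.* We may assume $z>1/L$. Differentiate twice along a segment with direction $h$, noting that $h=0$ on $[0,1/L]$. The second derivative of $y^2/y'$ is $2y^4((h/y)')^2/(y')^3\ge0$. Concavity gives $y\ge uy'$. By (2.4), the second derivative of $\Theta_y(z)$ is therefore at least

$$2\int_{1/L}^z\frac{y^2}{y'}\big((h/y)'\big)^2du\ \ge\ \frac{2\,(h(z)/y(z))^2}{\int_{1/L}^z y'/y^2\,du}\ \ge\ \frac2L\,\frac{h(z)^2}{y(z)^2},$$

where we used the Cauchy–Schwarz inequality. The last term is minus the second derivative of $\frac2L\log y(z)$. ∎

## 3. Tax risk and deterministic equivalents

### 3.1. Deterministic taxes

With Section 4 in mind, we allow the tax to be weighted by a function of the gap. Let $A$ be deterministic. Let $\varphi(t,z)\ge0$ be bounded, continuous and nondecreasing in $z\ge0$, with $\varphi$ and $z\varphi$ Lipschitz in $z$ uniformly in $t$. For a terminal gap $\eta>0$ consider

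$$Z(t,\eta)=\eta+\int_t^T(P(s,\eta)-1)^+ds,\qquad P(t,\eta)=\int_{(t,T]}\varphi(s,Z(s,\eta))\,Z(s,\eta)\,dA_s. \tag{3.1}$$

Picard iteration and Gronwall's lemma give a unique solution on each interval $[t,T]$, Lipschitz in $\eta$. The iteration also shows that $P$ and $Z-\eta$ are nondecreasing in $\eta$, and that $Z=\eta$ for small $\eta$. Hence $Z(0,\cdot)$ has a bi-Lipschitz inverse $y$. Put $D(z)=\operatorname{Leb}\{t:P(t,y(z))>1\}$. For $\varphi=1$, condition (2.2) shows that $y$ and $D$ are the profile and construction time of $A$.

**Lemma 3.1.** Let $\rho=\eta^2/Z^2$ and

$$H(t,\eta)=\int_{(t,T]}Z(s,\eta)^2\,\partial_\eta\big[\varphi(s,Z(s,\eta))\big]\,dA_s\ \ge0. \tag{3.2}$$

For almost every $z$, with $\eta=y(z)$,

$$\Theta_y(z)=D(z)+\int_0^T\big(\rho H\mathbf 1_{\{P>1\}}\big)(t,\eta)\,dt+\int_0^T\!\!\int_0^\eta\big(|\rho_\eta|H\big)(t,u)\,du\,dt. \tag{3.3}$$

Moreover, for almost every $\eta$ we have $\rho_\eta(t,\eta)<0$ whenever $P(t,\eta)>1$.

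The proof is in Appendix A.1.

Take $\varphi=1$, so that $H=0$. We have $P(t,\eta)\ge M_t\eta$. If $M_t\eta\le1$, then $Z=\eta$ solves (3.1) on $[t,T]$, and so $P(t,\eta)\le1$. Thus a deterministic policy satisfies

$$\Theta_y(z)=D(z)=\operatorname{Leb}\{t:M_t\,y(z)>1\} \tag{3.4}$$

for almost every $z$. The next proposition shows that $y\in\mathcal Y$, so (3.4) extends to all $z$ by left-continuity.

### 3.2. Random taxes

**Proposition 3.2.** Under Assumption 2.1, the profile of every nonzero tax policy belongs to $\mathcal Y$, and for all $z>0$

$$\Theta_y(z)+\frac2L\Big(\log\mathbb E[Z^z_T]-\mathbb E[\log Z^z_T]\Big)\le D(z). \tag{3.5}$$

*Proof.* We treat *simple* policies here and pass to the limit in Appendix A.2. A simple policy has dates $0=t_0<\dots<t_N=T$ and finite $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_N$. Information equals $\mathcal G_i$ on $[t_i,t_{i+1})$, and the only taxes are $\mathcal G_i$-measurable levies $\ell_i$ at $t_i$, $i\ge1$. In this step $L>0$ may be any upper bound for $M$.

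By Jensen's inequality the optimal rate is constant on each period. On each atom of $\mathcal G_i$, consider the problem starting just after $t_i$. Let $K_i$, $y_i$, $D_i$ and $\Lambda_i$ be its cost, profile, construction time and expected logarithm of the terminal gap, and put $p_i=K_i'$. We show by backward induction that $p_i$ and $y_i$ are nondecreasing and piecewise linear, that $y_i\in\mathcal Y$, and that

$$\Theta_{y_i}+\tfrac2L(\log y_i-\Lambda_i)\le D_i .$$

This is trivial for $i=N$.

*Averaging.* Let $\bar K(w)=\mathbb E[K_{i+1}(w)+\frac12\ell_{i+1}w^2\mid\mathcal G_i]$ and $\bar p=\bar K'$. Let $\bar y,\bar D,\bar\Lambda$ be the conditional expectations of $y_{i+1},D_{i+1},\Lambda_{i+1}$. By Lemmas 2.2 and 2.3 the inequality holds for these averages. Identity (2.3) survives averaging and the addition of multiples of $w^2$. Differentiating it gives

$$w\bar p'(w)-\bar p(w)+1=\bar y'(w). \tag{3.6}$$

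*Investing.* Let $s=t_{i+1}-t_i$. The gap $z$ at $t_i$ and the optimal gap $w$ at $t_{i+1}$ are related by

$$z=w+s(\bar p(w)-1)^+ .$$

Then $p_i(z)=\bar p(w)$, $y_i(z)=\bar y(w)$ and $\Lambda_i(z)=\bar\Lambda(w)$, so monotonicity and piecewise linearity persist. If $\bar p\le1$ everywhere, we are done. Otherwise let $w_0=\max\{w:\bar p(w)\le1\}>0$. Then $D_i(z)=\bar D(w)+s\mathbf 1_{\{w>w_0\}}$, and $z=w$ for $w\le w_0$. For $w>w_0$, (3.6) yields

$$\frac1{y_i'(z)}=\frac{1+s\bar p'(w)}{\bar y'(w)}=\frac zw\cdot\frac1{\bar y'(w)}+\frac sw .$$

Each jump of $1/\bar y'$ beyond $w_0$ is thus multiplied by $z/w$. Its weight in $\Theta$ changes from $\bar y(w)^2/w$ to $\bar y(w)^2/z$, so its contribution is unchanged. At $w_0$ there is an additional jump $s/w_0$. Hence $y_i\in\mathcal Y$ and

$$\Theta_{y_i}(z)=\Theta_{\bar y}(w)+s\Big(\frac{\bar y(w_0)}{w_0}\Big)^2\mathbf 1_{\{w>w_0\}}.$$

Since $\bar y(w_0)\le w_0$, the induction is complete. ∎

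### 3.3. The equivalent tax path

**Theorem 3.3.** Under Assumption 2.1, the following are equivalent for a function $y$ on $[0,\infty)$.

* (a) $y$ is the profile of a tax policy on $[0,T]$.
* (b) $y$ is the profile of a deterministic tax policy $\hat A$ on $[0,T]$.
* (c) $y\in\mathcal Y$ and $\sup_z\Theta_y(z)\le T$.

The policy $\hat A$ is unique. With $\sup\emptyset=0$, it is given by

$$\hat A_T-\hat A_t=\sup\{1/y(z):\ \Theta_y(z)>t\}. \tag{3.7}$$

*Proof.* Clearly (b) implies (a). The zero policy has the identity as its profile, so Proposition 3.2 and Jensen's inequality show that (a) implies (c).

Assume (c), and let $\hat M_t$ be the right side of (3.7). This function is bounded, nonincreasing and right-continuous, and $\hat M_T=0$. So $\hat A_t=\hat M_0-\hat M_t$ is a policy. Call its profile $\hat y$.

We have $\hat M_t\,y(z)>1$ exactly when $\Theta_y(z')>t$ for some $z'<z$. By left-continuity this means $\Theta_y(z)>t$. Put $\vartheta(\eta)=\operatorname{Leb}\{t\in[0,T]:\hat M_t\eta>1\}$. Since $\Theta_y\le T$, we get $\Theta_y=\vartheta\circ y$. By (3.4) we also have $\Theta_{\hat y}=\vartheta\circ\hat y$.

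By the definition of $\Theta$, both $\zeta=y^{-1}$ and $\zeta=\hat y^{-1}$ therefore solve

$$\zeta'(\eta)=1+\int_{(0,\eta)}\zeta(u)\,\frac{d\vartheta(u)}{u^2},\qquad\zeta(0)=0, \tag{3.8}$$

on the range of $y$. The measure $u^{-2}d\vartheta$ is finite, because $\vartheta$ is bounded and vanishes near $0$. Gronwall's lemma gives $y=\hat y$, which proves (b).

Finally, by (3.4) the profile of a deterministic policy determines the distribution function of $t\mapsto M_t$. As $M$ is nonincreasing and right-continuous, this determines $M$ and hence the policy. ∎

Where $y$ is $C^2$ with $y''<0$, formula (3.7) says that the equivalent tax rate at time $\Theta_y(z)$ is $z\,y'(z)^3/(y(z)^4|y''(z)|)$.

**Corollary 3.4.** Under Assumption 2.1, let $\hat A$ be the equivalent of a policy $A$, with cost $\hat K$ and construction time $\hat D$.

1. $\hat A_T=L$, and $\hat K(z)=K(z)+\frac12(L-\mathbb E[A_T])z^2$.
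2. $\hat D(z)\le D(z)$, strictly if $Z^z_T$ is not almost surely constant.
3. Suppose that the tax rate is a time-homogeneous two-state Markov chain started in its higher state, as in the tax reversal scenario of [7]. Then $\hat A_T=\mathbb E[A_T]$ and $\hat K=K$.

*Proof.* By Lemma 2.2, the profile determines $L$ and the derivative of $K(z)/z^2$. Comparing costs for small $z$ gives the first claim. The second follows from $\hat D=\Theta_y$ and (3.5).

For the third, let $g_{12},g_{21}$ be the switching intensities. The probability of the high state after time $s$ is larger from a high start than from a low start, by $e^{-(g_{12}+g_{21})s}$. Hence $M_t\le\int_0^{T-t}\mathbb E[\tau_s]\,ds\le M_0$, so $L=\mathbb E[A_T]$. ∎

**Comments.** By the first claim, a single refund rate on initial emissions makes all producers indifferent between $A$ and $\hat A$. In the reversal scenario no refund is needed, and $\hat A$ meets the equal-average condition that [7] imposes on benchmarks. Under Assumption 2.1, a loss of total investment in that scenario is therefore a statement about the shape of the chosen benchmark. The equivalence concerns total investment. The time paths of emissions may differ.

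As an example, let a levy $\ell$ be due at $T$ with probability $\pi$, the outcome being known at time $0$. The profile has one kink, at $1/\ell$, after which its slope is $1-\pi\ell T/(1+\ell T)$. The equivalent policy is the same levy, imposed for sure at the earlier date $\pi T/(1+(1-\pi)\ell T)$.

## 4. Tax uncertainty and the failure of equivalence

We turn to the game of [7, Section 5], in our units. Fix continuous functions $0\le\tau^{\min}\le\bar\tau\le\tau^{\max}$ on $[0,T]$ with $\tau^{\max}>0$, a rebate $\nu_0\ge0$ and a penalty weight $\nu_1>0$. An opponent chooses $\tau_t\in[\tau^{\min}(t),\tau^{\max}(t)]$ to maximize

$$\mathbb E\int_0^T\Big(\gamma_t+\tfrac12\gamma_t^2+\tau_t\big(\tfrac12(Z_t^+)^2-\nu_0\big)-\nu_1(\tau_t-\bar\tau(t))^2\Big)dt,$$

while the producer minimizes it. For a gap $z\ge0$ the maximizing rate is

$$\varphi(t,z)=\Big(\Big(\bar\tau(t)+\frac{z^2/2-\nu_0}{2\nu_1}\Big)\vee\tau^{\min}(t)\Big)\wedge\tau^{\max}(t).$$

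This function meets the conditions of Section 3.1. Solve (3.1) with $A_t=t$ and $\eta=y(z)$, and put $\gamma^*=(P-1)^+$ and $\tau^*_t=\varphi(t,Z(t,\eta))$. Then $\tau^*$ is a best response to $\gamma^*$, and by (2.2) $\gamma^*$ is a best response to $\tau^*$. So the pair is a saddle point. The strategy $\gamma^*$ is unique, because the worst-case cost is strictly convex. We call $y$ the profile of the game.

Let $z^*=1/\int_0^T\tau^{\max}(t)\,dt$. We call the game *degenerate* if $\varphi(t,z^*)=\tau^{\max}(t)$ for all $t$.

**Theorem 4.1.** Under Assumption 2.1, the profile $y$ of the game has the following properties.

1. $\Theta_y(z)\ge D(z)$ for almost every $z$. The inequality is strict if two investing producers with gaps at most $z$ have different worst-case tax paths.
2. If the game is degenerate, $y$ is the profile of the deterministic rate $\tau^{\max}$.
3. Otherwise there are $\varepsilon>0$ and finitely many gaps $z_1,\dots,z_k$ such that the profile $\tilde y$ of every tax policy on $[0,T]$ satisfies $\max_j|\tilde y(z_j)-y(z_j)|\ge\varepsilon$.

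*Proof.* Let $R(\eta)$ be the double integral in (3.3). It is nonnegative and nondecreasing, and $\Theta_y\ge D+R\circ y$ almost everywhere. Put $a=\max\{u:P(0,u)\le1\}$. The investing producers are those with terminal gap above $a$.

Suppose $R(\eta)=0$ for some $\eta>a$. For almost every $u\in(a,\eta)$, Lemma 3.1 gives $\rho_\eta(t,u)<0$ for small $t$. Since $H(\cdot,u)$ is continuous, $H(0,u)=0$ for almost every such $u$. By (3.2), Fubini's theorem and continuity, $u\mapsto\varphi(s,Z(s,u))$ is then constant on $[a,\eta]$ for every $s$. This proves the first claim.

In a degenerate game, system (3.1) with $\eta\ge z^*$ coincides with the system for the rate $\tau^{\max}$. For $\eta\le z^*$ there is no investment in either system. This proves the second claim.

For the third, note that $\varphi(\cdot,u)=\tau^{\max}$ for large $u$. If $R$ vanished identically, the argument above would give $\varphi(s,Z(s,a))=\tau^{\max}(s)$ for all $s$. Since $Z(\cdot,a)=a$ and $P(0,a)=1$, we would get $a=z^*$, and the game would be degenerate. So $R$ is eventually positive. Moreover $P(t,\eta)\ge\eta\int_t^T\tau^{\max}ds$ for large $\eta$, so $D(z)\to T$ as $z\to\infty$. Consequently

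$$\Theta_y(z)>T\quad\text{for almost every large }z. \tag{4.1}$$

If the third claim failed, there would be profiles $y_n$ of tax policies converging to $y$ at every positive rational. They are concave and $1$-Lipschitz, so $y_n\to y$ everywhere and $y_n'\to y'$ almost everywhere. We have $\Theta_{y_n}\le T$ and $y_n(u)/u\le1$. Fatou's lemma in (2.4) then gives $\Theta_y\le T$ almost everywhere, contradicting (4.1). ∎

**Comments.** The first claim applies on bounded ranges of gaps but uses the construction time. The third uses the profile alone, and its gaps may be large.

The third claim also limits explanations by a tax shock that is feared but does not occur. Under any tax policy, the *realized* terminal gaps of the $k$ producers all agree with those of the game with probability at most $1-\varepsilon/\max_jz_j$. This is because both terminal gaps of producer $j$ lie in $[0,z_j]$.

## 5. The role of the assumptions

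First, let the emission rate be $c(z^+)$, where $c\in C^1[0,\infty)\cap C^3(0,\infty)$, $c(0)=c'(0)=0$ and $c''>0$. The rest of Assumption 2.1 is kept.

**Proposition 5.1.** If $c'''(a)\ne0$ and $T>2c'(a)/c''(a)$ for some $a>0$, there is a tax policy with two equally likely outcomes whose profile is not that of any deterministic policy.

Within this class, the quadratic technology is thus the only one that has deterministic equivalents for all policies and all horizons.

Second, keep the quadratic technology and let $\theta=(r,\delta,\sigma)\in[0,1]^3$. Costs are discounted at rate $r$. With $\bar z=2\kappa\bar x$, and with $\sigma$ in the rescaled units,

$$dZ_t=\big(\delta(\bar z-Z_t)-\gamma_t\big)dt-\sigma\,dW_t .$$

Let $y^\theta(z)$ be the expected terminal gap under the optimal strategy. In the game this strategy minimizes the worst-case cost, as in [7, Section 5.2].

**Proposition 5.2.**

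1. For tax policies, $|y^\theta(z)-y^0(z)|\le C(1+z)(r+\delta+\sigma)$, where $C$ depends only on $T$, $\bar z$ and a bound for $A_T$. The same holds for the game, with $C$ depending on its data.
2. If $r>0$ and $\delta=\sigma=0$, some tax policy has a function $y^\theta$ that no deterministic policy has.

Since $\hat A_T=L\le\|A_T\|_\infty$, the path (3.7) remains equivalent up to an error $2C(1+z)(r+\delta+\sigma)$. Likewise, for a nondegenerate game and a given bound on $A_T$, the separation in Theorem 4.1 persists for small $\theta$. Both propositions are proved in Appendix B.

## 6. Conclusion

Under Assumption 2.1, the cross-section of expected total investment cannot distinguish tax risk from certainty. Over the full range of gaps it does distinguish both from nondegenerate tax uncertainty on the same horizon. We have not determined the attainable profiles for endogenous output, or for interest, depreciation and noise that are not small. In particular, our exact results do not cover the parameter values of the experiments in [7].

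## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

By Fubini's theorem, almost every $\eta$ has the following property: for $(ds+dA_s)$-almost every $s$, the Lipschitz functions $Z(s,\cdot)$, $(P(s,\cdot)-1)^+$ and $\varphi(s,Z(s,\cdot))$ are differentiable at $\eta$. At such an $\eta$, dominated convergence in (3.1) shows that $Z(t,\cdot)$ and $P(t,\cdot)$ are differentiable for every $t$.

Take solutions with terminal gaps $\eta_1=\eta<\eta_2$. The product rule gives

$$\big[Z_1(P_2-1)-Z_2(P_1-1)\big](t)=\eta_2-\eta_1+\int_t^T\Delta_s\,ds+\int_{(t,T]}Z_1Z_2(\varphi_2-\varphi_1)\,dA_s,$$

where $\varphi_j=\varphi(s,Z_j(s))$ and

$$\Delta=(P_1-1)^+(P_2-1)-(P_2-1)^+(P_1-1).$$

This term vanishes unless $P_1<1<P_2$, so $0\le\Delta\le(P_2-P_1)^2$. Dividing by $\eta_2-\eta_1$ and letting $\eta_2\downarrow\eta$, we obtain

$$ZP_\eta-(P-1)Z_\eta=1+H .$$

Now differentiate $\log(Z(t,\eta)/\eta)=\int_t^T(P-1)^+/Z\,ds$ in $\eta$. Where $P\le1$ the integrand is at its minimum, so its derivative is zero. Therefore

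$$\xi(t,\eta):=\frac{\eta Z_\eta}{Z}-1=\frac1\eta\int_t^T\rho\,(1+H)\,\mathbf 1_{\{P>1\}}\,ds .$$

As $P(\cdot,\eta)$ is nonincreasing and right-continuous, $\xi(t,\eta)>0$ if $P(t,\eta)>1$, and $\xi(t,\eta)=0$ otherwise. Since $\rho_\eta=-2\rho\xi/\eta$, this proves the last assertion of the lemma. It also gives

$$\xi(0,\eta)^2=-\int_0^T2\xi\,\partial_t\xi\,dt=\int_0^T|\rho_\eta|(1+H)\,dt .$$

We have $\chi(z)=\xi(0,y(z))$, so the second expression in (2.4) becomes

$$\Theta_y(z)=\int_0^T\Big[\big(\rho(1+H)\mathbf 1_{\{P>1\}}\big)(t,\eta)+\int_0^\eta\big(|\rho_\eta|(1+H)\big)(t,u)\,du\Big]dt .$$

Finally, $\int_0^\eta|\rho_\eta(t,u)|\,du=1-\rho(t,\eta)$, and $\rho=1$ where $P\le1$. The terms without $H$ thus add up to $\mathbf 1_{\{P(t,\eta)>1\}}$, which integrates to $D(z)$. ∎

### A.2. Proposition 3.2 for general policies

*Step 1: an estimate for simple policies.* Let $z'<z$. We claim that

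$$\gamma^{z'}_t>0\quad\Longrightarrow\quad\gamma^z_t\ge c_0:=e^{-2LT}(z-z')/z. \tag{A.1}$$

By (3.6), $w\bar p'\le\bar p$. Hence $\bar p(w)/w$ is nonincreasing, and $\bar p'\le\bar p'(0+)\le L$. Over a period of length $s$ the distance between two gaps therefore shrinks at most by the factor $1+sL$. So the gaps $u'<u$ of the two producers at $t_i$ satisfy $u-u'\ge e^{-LT}(z-z')$.

Since $y_i$ is concave and $y_i(v)\ge ve^{-LT}$, we have $y_i'\ge e^{-LT}$. By (2.3),

$$\Big(\frac{p_i(v)-1}{v}\Big)'=\frac{y_i'(v)}{v^2}\ge\frac{e^{-LT}}{v^2}.$$

If $p_i(u')>1$, integration gives $p_i(u)-1\ge e^{-LT}(u-u')/u'\ge c_0$. The investment rate on the period is $(p_i-1)^+$, so (A.1) follows.

*Step 2: approximation.* Nonnegative adapted step processes with finitely many values are dense among admissible strategies, and $z\mapsto\gamma^z$ is continuous. We can thus choose partitions of mesh at most $1/n$, and increasing finite $\sigma$-fields $\mathcal G_i\subset\mathcal F_{t_i}$, with the following property. If $S_n$ is the set of strategies that are constant and $\mathcal G_i$-measurable on each $[t_i,t_{i+1})$, then $\operatorname{dist}(\gamma^z,S_n)\to0$ for every $z$.

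Define a simple policy by $\ell_i=\mathbb E[A_{t_i}-A_{t_{i-1}}\mid\mathcal G_i]$, and mark its quantities by $n$. Then $M^n_{t_i}=\mathbb E[M_{t_i}\mid\mathcal G_i]\le L$. For $\gamma\in S_n$, the cost $J_n$ arises from $J$ by replacing $Z_t$ with $Z_{t_i}$ on $(t_{i-1},t_i]$. Hence

$$|J_n(z,\gamma)-J(z,\gamma)|\le z\,\|A_T\|_\infty\,n^{-1/2}\|\gamma\| .$$

The minimizers $\gamma^{n,z}$ lie in $S_n$ and are bounded by $Lz$. It follows that $J(z,\gamma^{n,z})\to K(z)$, and (2.1) gives $\gamma^{n,z}\to\gamma^z$ in $L^2$.

*Step 3: the limit.* By the bounds of Lemma 2.2, $y_n\to y$ and $\mathbb E[\log Z^{n,z}_T]\to\mathbb E[\log Z^z_T]$. So $y$ is concave, with slopes in $[e^{-LT},1]$, and $y\in\mathcal Y$. Dominated convergence in (2.4) gives $\Theta_{y_n}(z')\to\Theta_y(z')$ at every point $z'$ where $y$ is differentiable. For $z>z'$, (A.1) yields

$$\limsup_nD_n(z')\le\limsup_n\,(dt\otimes\mathbf P)\{\gamma^{n,z}\ge c_0\}\le D(z).$$

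Thus the left side of (3.5) at $z'$ is at most $D(z)$. That side is left-continuous, and letting $z'\uparrow z$ proves (3.5). ∎

## Appendix B. Proofs for Section 5

### B.1. Proof of Proposition 5.1

Condition (2.2) holds with $c'(Z_s^+)$ in place of $Z_s^+$. Put $\ell=1/c'(a)$. A sure levy $\ell$ at date $t$ has a profile $y_t$ that equals the identity on $[0,a]$. Beyond $a$ it is the inverse of

$$\zeta_t(\eta)=\eta+t\,(\ell c'(\eta)-1).$$

With $s(t)=1/(1+t\ell c''(a))$, we get as $h\downarrow0$

$$y_t(a+h)=a+s(t)h+\psi(s(t))h^2+o(h^2),\qquad\psi(s)=-\frac{c'''(a)}{2c''(a)}(s^2-s^3).$$

The function $\psi''$ changes sign at $1/3$, and $s(T)<1/3<s(0)$. So there are $t_1,t_2,t_3\in(0,T]$ with

$$s(t_3)=\tfrac12\big(s(t_1)+s(t_2)\big),\qquad\psi(s(t_3))<\tfrac12\big(\psi(s(t_1))+\psi(s(t_2))\big).$$

Let a fair coin, observed at time $0$, select $t_1$ or $t_2$ as the date of the levy. The profile $y=\frac12(y_{t_1}+y_{t_2})$ has right slope $s(t_3)$ at $a$, and $y>y_{t_3}$ just to the right of $a$.

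Suppose that a deterministic policy has profile $y$. Investment starts at the gap $a$, so $M_0=\ell$. Put $t^*=\inf\{t:M_t<\ell\}$ and take $z>a$. No tax is due before $t^*$, so for $t<t^*$

$$\ell c'(y(z))\le P_t\le\ell c'(Z_{t^*}).$$

Hence $\zeta_{t^*}(y(z))\le z\le\zeta_{t^*}(Z_{t^*})$, that is,

$$y(z)\le y_{t^*}(z)\le Z_{t^*},$$

where $y_0$ is the identity.

Moreover $\gamma_t\le(M_tc'(z)-1)^+$. This bound is $O(z-a)$ uniformly in $t$, and for fixed $t>t^*$ it vanishes when $z$ is close to $a$. Thus $Z_{t^*}-y(z)=o(z-a)$. So $y$ and $y_{t^*}$ have the same right slope at $a$, which forces $t^*=t_3$. Then $y\le y_{t_3}$, a contradiction. ∎

### B.2. Proof of Proposition 5.2

*First claim.* In both cases the cost functional has the gradient

$$F^\theta(\gamma)_t=e^{-rt}(1+\gamma_t)-\mathbb E\Big[\int_{(t,T]}e^{-rs-\delta(s-t)}f(s,Z_s)\,dA_s\,\Big|\,\mathcal F_t\Big].$$

For a tax policy $f(s,z)=z^+$. For the game $f(s,z)=z^+\varphi(s,z^+)$ and $A_s=s$. Since $f$ is nondecreasing in $z$, the operator $F^\theta$ is strongly monotone with constant $e^{-rT}$. Adding the variational inequalities for the minimizers $\gamma^\theta$ and $\gamma^0$ gives

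$$\|\gamma^\theta-\gamma^0\|\le e^{rT}\|F^\theta(\gamma^0)-F^0(\gamma^0)\| .$$

Under the fixed control $\gamma^0$, the difference $U$ between the perturbed gap and the unperturbed gap $Z^0\in[0,z]$ solves

$$dU=\delta(\bar z-Z^0-U)\,dt-\sigma\,dW,\qquad U_0=0 .$$

Hence $\|\sup_t|U_t|\|_{L^2}\le C(\delta(1+z)+\sigma)$. As $f$ is Lipschitz with $f(s,0)=0$ and $A_T$ is bounded, we obtain $\|\gamma^\theta-\gamma^0\|\le C(1+z)(r+\delta+\sigma)$. The linear state equation gives the claim.

*Second claim.* For a deterministic policy, the discounted version of (3.1) is

$$Z(t)=\eta+\int_t^T(e^{rs}P(s)-1)^+ds,\qquad P(t)=\int_{(t,T]}e^{-rs}Z(s)\,dA_s .$$

Picard iteration shows that $Z(0)$ is increasing and convex in $\eta$. So $y^\theta$ is concave.

Now put $S=T/2$. Impose a levy $\ell$ at $S$, and let a fair coin tossed at $S$ decide whether a levy $N$ follows at $T$. Define

$$g(p)=\int_0^S(pe^{rs}-1)^+ds,\qquad\beta=\frac{1-e^{-rS}}r .$$

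Fix a nontrivial compact interval $I\subset(e^{-rS},1)$. On $I$ the function $g$ is positive, increasing and strictly convex. Choose $\ell\ge e^{rS}/\min_Ig$.

Parametrize the producers by $p=e^{-rS}NZ_T\in I$, where $Z_T$ is the terminal gap if the second levy is imposed. The first-order conditions give the gap $w$ at $S$, the initial gap and the expected terminal gap as

$$w=g(p)+\frac{pe^{rS}}N,\qquad z=w+\beta\Big(\ell w+\frac p2\Big)-S,\qquad y^\theta=\frac w2+\frac{pe^{rS}}{2N}.$$

As $N\to\infty$, these points converge to the curve

$$z=2(1+\beta\ell)y+\tfrac\beta2\,g^{-1}(2y)-S .$$

On this curve $z$ is increasing and strictly concave in $y$, so $y$ is strictly convex in $z$. For large $N$, three fixed values of $p$ therefore violate the concavity of $y^\theta$. ∎
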